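\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Ph}{\widehat{\mathrm{P}}}
\newcommand{\ceg}{\mathcal{C}}

\title{A Path-Switching Proof of the Back-Door Theorem\\ for Chain Event Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain event graphs (CEG's) describe discrete processes that unfold asymmetrically. The back-door theorem of Riccomagno and Smith gives conditions on such a graph under which the effect of a manipulation can be computed from the unmanipulated system. In this paper we prove that theorem with one involution and no preparatory lemmas. The involution acts on pairs of paths, one manipulated and one idle, and exchanges their outcomes without altering the product of their probabilities. It shows that the conditions on background positions in the original statement are unnecessary.
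\end{abstract}

\section{Introduction}

Pearl's back-door theorem \cite{Pearl95,Pearl00} expresses the effect of an intervention on a Bayesian network as an average of observable conditional probabilities. Riccomagno and Smith \cite[Theorem 5.1]{RS} gave a counterpart for the chain event graph \cite{SA}, a condensed form of the probability tree \cite{Shafer}. The following problem, patterned on their Example 5.1, is typical of its uses.

\begin{example}\label{depot}
A depot sends out local parcels ($Z=0$) and long-distance parcels ($Z=1$), and records whether each arrives damaged (indicator $Y$). A local parcel is small or large, and its box is chosen without regard to its size. Its chance of damage depends only on whether the box fits. A long-distance parcel is fragile or sturdy, and independently of this it travels by rail or by road. Its chance of damage depends on both features.

The manager proposes to give every local parcel a box that fits and to send every long-distance parcel by rail. The theorem says that the new damage rate can be found from old records. One computes the rate among parcels of each kind that happened to be treated as proposed, and averages over the old distribution of $Z$.
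\end{example}

The proof in \cite{RS} passes through three lemmas. The first compares random variables on a CEG and on a sub-CEG. The second uses an independence argument to factorise the probability of reaching a position into an active and a background part. The third combines these in a calculation with conditional probabilities. The causal theory of CEG's is developed further in \cite{TS,TSR,Thwaites,YS}. The back-door theorems of Thwaites \cite{Thwaites} and of Yu and Smith \cite{YS} take equalities between conditional probabilities as hypotheses, and these would still have to be derived before either could be applied here. (For \cite{TSR,Thwaites} we rely on the account in \cite{YS}.)

Our proof uses only the fact that the factors of a product can be reordered. Send one unit through the manipulated system and another through the idle one, and suppose that they have the same value of $Z$ and both receive the proposed treatment. If they then stand at the same position, exchange their futures. If not, exchange their whole paths. Either move exchanges the outcomes and preserves the probability of the pair, so the two outcomes have the same distribution.

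The ingredients are classical. Switching two paths at a common vertex is the device of Karlin and McGregor \cite{KM}, Lindstr\"om \cite{Lind} and Gessel and Viennot \cite{GV}. The comparison of idle and manipulated probabilities factor by factor is standard; see \cite[Section 3.2]{Pearl00} and, for CEG's, \cite[Equation (3.7)]{YS}. Exchangeability as the basis of identification is discussed in \cite{GR,SSM}. We know of no earlier use of such a switch to prove this theorem.

Sections \ref{sec:ceg}--\ref{sec:amenable} give the definitions. Section \ref{sec:proof} contains the theorem and its whole proof. Taken word for word, the statement printed in \cite{RS} is false, and we prove it in the sense in which it is argued and applied there. Section \ref{sec:printed} accounts for each difference.

\section{Chain event graphs}\label{sec:ceg}

We need only the directed part of a CEG $\ceg$. This is a finite acyclic directed multigraph in which every vertex lies on a path from the root $w_0$ to the sink $w_\infty$. The vertices other than $w_\infty$ are the \emph{positions}. Each edge $e$ has a \emph{primitive probability} $\pi(e)\ge 0$, and these sum to one over the edges leaving any position. Positions whose outgoing edges carry the same distribution are in the same \emph{stage}.

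A path is a sequence of consecutive edges, and for any path $\lambda$ we put
\[
\Pb(\lambda)=\prod_{e\in\lambda}\pi(e).
\]
By induction backwards from the sink, these products sum to one over the paths from any given vertex to $w_\infty$. In particular $\Pb$ is a probability on the set $\mathbb X$ of root-to-sink paths. A random variable is a function on $\mathbb X$. A set of positions also denotes the event of passing through it.

\begin{definition}
A set of positions is \emph{regular} if no path contains two of its members.
\end{definition}

If $U$ is regular, then summing over the continuations beyond $U$ gives
\begin{equation}\label{eq:reach}
\Pb(U)=\sum_{\gamma\text{ from }w_0\text{ to }U}\Pb(\gamma).
\end{equation}
When $\Pb(U)>0$, the \emph{sub-CEG} $\ceg(U)$ consists of the part of $\ceg$ from $U$ onwards, together with a new root joined to each $u\in U$ by an edge of probability $\Pb(\{u\})/\Pb(U)$.

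\section{Manipulations and their effects}\label{sec:manip}

\begin{definition}
A \emph{manipulation} of $\ceg$ is a second assignment $\widehat\pi$ of primitive probabilities to the same edges, with path probabilities $\Ph$. An edge $e$ is \emph{changed} if $\widehat\pi(e)\ne\pi(e)$. The manipulation is \emph{forced to} a regular set $W$ if $\Ph(W)=1$.
\end{definition}

The original system is called \emph{idle}. A manipulation of $\ceg$ induces one of $\ceg(U)$, in which the edges from the new root are left unchanged.

A path $\lambda\in\mathbb X$ through a regular set $W$ meets it in a single position $w(\lambda)$. Write $\lambda=\lambda^-\lambda^+$, where the \emph{head} $\lambda^-$ ends at $w(\lambda)$ and the \emph{tail} $\lambda^+$ starts there. An \emph{outcome} $Y$ is any function of the tail; for example, $w(\lambda)$ is an outcome. On paths that miss $W$ we give $Y$ a separate dummy value, and $y$ will always denote one of the other values. Outcomes are thus the random variables on $\ceg(W)$, extended to $\ceg$. They are written $Y(W)$ in \cite{RS}.

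\begin{example}[Continuation of Example \ref{depot}]\label{depot2}
The root has edges to $u_0$ (local) and $u_1$ (long-distance). Let $W=\{w_1,w_2,w_3\}$, where $w_1$ stands for a box that fits, $w_2$ for a fragile parcel on a train and $w_3$ for a sturdy one on a train. The routes to $W$, with their idle probabilities, are
\[
\begin{array}{ll@{\qquad}ll}
\text{small:}&u_0\xrightarrow{\;p\;}v_1\xrightarrow{\;q\;}w_1,&
\text{fragile:}&u_1\xrightarrow{\;s\;}v_3\xrightarrow{\;r\;}w_2,\\[4pt]
\text{large:}&u_0\xrightarrow{1-p}v_2\xrightarrow{1-q}w_1,&
\text{sturdy:}&u_1\xrightarrow{1-s}v_4\xrightarrow{\;r\;}w_3,
\end{array}
\]
with $0<p,q,r,s<1$. Each $v_i$ has a second edge, leading away from $W$. Each $w_j$ has two edges to the sink, and the one recording damage has probability $d_j$. The manipulation gives probability one to the edge from each $v_i$ into $W$.
\end{example}

\section{Amenable manipulations}\label{sec:amenable}

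\begin{definition}\label{def:amenable}
A manipulation forced to a regular set $W$ is \emph{amenable forcing to $W$} if there is a set of positions, called \emph{active}, such that
\begin{enumerate}
\item[(a)] every changed edge leaves an active position,
\item[(b)] no active position lies at or after a position of $W$, and
\item[(c)] any two root-to-sink paths through different positions of $W$ have equally many edges leaving active positions, and the $k$th such edges of the two paths have the same value of $\pi$ and the same value of $\widehat\pi$, for every $k$.
\end{enumerate}
\end{definition}

This retains only part of Definitions 4.4 and 4.5 of \cite{RS}. Condition (a) is Item 3 of Definition 4.5. Condition (b) holds there because each active position strictly precedes a member of the regular set $W$. Condition (c) is the matching of labels in Item 2(a) of Definition 4.4, which Definition 4.5 imposes on both systems; see also Section \ref{sec:printed}. We discard Item 2(b), which restricts the edges and stages of the remaining \emph{background} positions.

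If $W=\{w\}$ then (c) is empty. Every manipulation forced to $w$ that changes nothing from $w$ onwards is therefore amenable, in agreement with \cite[Example 4.7]{RS}.

\section{The back-door theorem for CEG's}

\subsection{Statement and proof}\label{sec:proof}

\begin{theorem}[Riccomagno and Smith]\label{thm}
Let a manipulation of $\ceg$ be forced to a regular set $W$, and let $Z$ be a random variable. Suppose that for each value $z$ of $Z$
\begin{itemize}
\item[(i)] $\{Z=z\}$ is the event of passing through a regular set $W_z$, and $\Pb(Z=z,W)>0$;
\item[(ii)] every path in $\{Z=z\}$ reaches $W_z$ no later than $W$, and before it traverses any changed edge;
\item[(iii)] the induced manipulation of $\ceg(W_z)$ is amenable forcing to $W(z)$, the set of positions of $W$ in $\ceg(W_z)$.
\end{itemize}
Then for every outcome $Y$
\begin{equation}\label{eq:backdoor}
\Ph(Y=y)=\sum_z \Pb(Y=y\mid Z=z,W)\,\Pb(Z=z).
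\end{equation}
\end{theorem}

\begin{proof}
Fix $z$ and let $\Lambda$ be the event $\{Z=z,W\}$. Give each pair $(\lambda,\mu)\in\Lambda\times\Lambda$ the weight $\Ph(\lambda)\Pb(\mu)$, and define
\[
\sigma(\lambda,\mu)=
\begin{cases}
(\lambda^-\mu^+,\ \mu^-\lambda^+)&\text{if }w(\lambda)=w(\mu),\\
(\mu,\ \lambda)&\text{if }w(\lambda)\ne w(\mu).
\end{cases}
\]
By (ii) both heads meet $W_z$, so $\sigma$ maps $\Lambda\times\Lambda$ to itself. It is its own inverse, and it exchanges the two tails and hence the two values of $Y$.

Moreover $\sigma$ only reorders the factors of the weight. Indeed, by (ii) the tails and all changed edges of $\lambda$ and $\mu$ lie in $\ceg(W_z)$, where (a)--(c) apply. In the first case, by (a) and (b), no edge that moves is changed. In the second, by (a) and (c), the changed edges of $\lambda$ and those of $\mu$ carry the same list of pairs $(\pi(e),\widehat\pi(e))$.

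The pairs with $Y(\lambda)=y$ therefore have the same total weight as those with $Y(\mu)=y$:
\begin{equation}\label{eq:switch}
\Ph(Y=y,\Lambda)\,\Pb(\Lambda)=\Ph(\Lambda)\,\Pb(Y=y,\Lambda).
\end{equation}
Finally $\Ph(\Lambda)=\Ph(W_z)=\Pb(W_z)=\Pb(Z=z)$, the first equality because $\Ph(W)=1$ and the second by \eqref{eq:reach} and (ii). Divide \eqref{eq:switch} by $\Pb(\Lambda)$ and sum over $z$.
\end{proof}

In particular the effect is identified when $Z$ and the events $\{Y=y,Z=z,W\}$ are observable, as in \cite[Corollary 5.1]{RS}. The positivity in (i) is just what is needed for \eqref{eq:backdoor} to be defined.

\begin{example}[Continuation of Example \ref{depot2}]
Take $W_z=\{u_z\}$ and let the $v_i$ be active. We omit the common factor $\Pb(Z=z)^2$ from the weights. For a small damaged parcel under the new policy and a large intact one under the old, $\sigma$ exchanges tails:
\[
[\,p\cdot1\cdot d_1]\,[(1-p)(1-q)(1-d_1)]=[\,p\cdot1\cdot(1-d_1)]\,[(1-p)(1-q)d_1].
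\]
For a fragile damaged parcel under the new policy and a sturdy intact one under the old, it exchanges whole paths:
\[
[\,s\cdot1\cdot d_2]\,[(1-s)\,r\,(1-d_3)]=[(1-s)\cdot1\cdot(1-d_3)]\,[\,s\,r\,d_2].
\]
Exchanging whole paths would fail for the first pair when $q\ne1/2$, since the ratio $\Ph/\Pb$ is $1/q$ on one path and $1/(1-q)$ on the other. In that case \eqref{eq:backdoor} also fails for the indicator of a small local parcel, which is not a function of the tail.
\end{example}

If the matching condition is read as applying also to two paths through the same position, the restriction to outcomes can be lifted.

\begin{corollary}
Suppose in Theorem \ref{thm} that, for each $z$, the matching in (c) holds for all pairs of paths through $W(z)$. Then \eqref{eq:backdoor} holds for every random variable $Y$ on $\mathbb X$.
\end{corollary}

\begin{proof}
Use $\sigma(\lambda,\mu)=(\mu,\lambda)$ for every pair in the proof above.
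\end{proof}

\subsection{Relation to the printed statement}\label{sec:printed}

The wording of \cite{RS} needs care at three points. At each we have followed the proofs and examples of that paper. None of what follows is used in the proof above.

First, the formula displayed in its Theorem 5.1 omits the conditioning on $W$. The right-hand side then equals $\Pb(Y=y)$, whose sum over $y$ is $\Pb(W)$ rather than one. The conditioning appears when the formula is applied in Examples 5.1 and 5.3 there.

Second, its hypothesis (ii) places the ``manipulated positions'' after $W_z$. We take this to cover the origins of changed edges as well as the members of $W$. The original proof needs this when it infers $\Ph(Z=z)=\Pb(Z=z)$.

Third, its Definition 4.4 puts corresponding active positions in the same stage, but the sentence matching their labels could be read as comparing only paths to one and the same $w\in W$. Call this the \emph{weak reading}. The proof of its Lemma 4.2 compares labels on paths to different members of $W$, as (c) does. (Its Example 4.6 lists as active a root whose labels need not match. That root is not manipulated, so under Definition \ref{def:amenable} it can be left out of the active set.)

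The second and third choices cannot be avoided either.

\begin{example}
Let the root lead to $u_1$ and $u_2$ with probability $1/2$ each, and let $u_i$ have a single edge, to $w_i$. Let $w_1$ and $w_2$ each have two edges to the sink, giving $Y=1$ with probabilities $1/4$ and $1/2$ respectively. Take $W=\{w_1,w_2\}$ and manipulate the root probabilities to $(1/3,2/3)$. Then $\Ph(Y=1)=5/12$.

If $W_z=\{u_z\}$ for $z=1,2$, every hypothesis holds except the clause on changed edges in (ii). If instead $Z$ is constant and $W_z=\{w_0\}$, every hypothesis holds under the weak reading, with $w_0$ active. In both cases the right-hand side of \eqref{eq:backdoor} is $3/8$.
\end{example}

Even under the weak reading, the switching argument succeeds whenever \eqref{eq:switch} is true for all outcomes. To see this, fix $z$ and assume, as in \cite[Lemma 4.3]{RS}, that each $w\in W(z)$ has positive probability in $\ceg(W_z)$. Under that reading all paths to $w$ carry the same active labels, so $\Ph(\lambda)=\rho(w(\lambda))\Pb(\lambda)$ on $\Lambda$ for some function $\rho$. If \eqref{eq:switch} holds for the outcome $w(\lambda)$, then $\rho(w)=\Ph(\Lambda)/\Pb(\Lambda)$ for every $w\in W(z)$. Thus $\rho$ is constant and $\sigma$ preserves weights.

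\section{Discussion}

Equation \eqref{eq:switch} is a cross-multiplied form of the proportionality reached at the end of the proof of Lemma 4.3 in \cite{RS}. Here it is obtained by matching its terms one to one. We never compute or factorise the probability of reaching a member of $W$, and we never condition on one. This is why neither the structure of the background positions nor the positivity of the individual $\Pb(\{w\})$ is needed.

Since \eqref{eq:switch} uses no division and no sum-to-one condition, it remains true when the labels are indeterminates subject to the equalities in (a)--(c). It is a quadratic relation between idle and manipulated path probabilities. Polynomial relations of this kind are studied for staged trees by Duarte and Solus \cite{DS}.

The hypotheses of Theorem \ref{thm} are sufficient for identification but not necessary. In particular $Z$ must be settled before the manipulation acts, and we make no claim about the more general back-door partitions of \cite{Thwaites,YS}. Any weight-preserving bijection of $\Lambda\times\Lambda$ that exchanges outcomes gives \eqref{eq:switch}, so other switching rules may lead to further criteria that can be read from the graph.

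\end{document}
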